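\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\begin{document}

\title{Lattice representative codes of optimal order for combinatorial rectangles of fixed volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Representative codes for rectangles}
\institute{}
\maketitle

\begin{abstract}
For every fixed $0<\epsilon<1$, we determine the order of the minimum size of a subset of $\{1,\ldots,m\}^d$ that meets all combinatorial rectangles of volume at least $\epsilon$. Up to constants depending only on $\epsilon$, it is $m$ if $\epsilon>(1-1/m)^m$ and $m\ln(md)/\ln m$ otherwise, for all $m\geq2$ and $d\geq1$. The earlier lower and upper bounds were of order $m+\ln d$ and $m\ln d$. In particular, for fixed $\epsilon$, a set of $O(m)$ points suffices whenever $d$ is at most a fixed power of $m$. The construction is deterministic and takes polynomial time for fixed $\epsilon$. It combines probabilistically checkable proofs with a recursively built code whose words are identified by constantly many symbols.

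\vspace{0.1in}\noindent\textbf{\em Key words:} Lattice representative codes, hitting sets, combinatorial rectangles, minimum size, locally identifiable codes.
\end{abstract}

\section{Introduction}\label{intro}
Sets of lattice points that meet every large combinatorial rectangle are a basic tool of derandomization~\cite{llsz}, and the first question about them is how small they can be. Ganesan~\cite{gan} called such hitting sets lattice representative codes and found the order of their minimum size when \emph{all} subsets of large weight must be met. We answer the corresponding question for rectangles of fixed volume. It turns out that neither the known lower bound nor the bound obtained by random sampling has the right order in general.

Section~\ref{sec_rect} states the main result (Theorem~\ref{main}), proves the lower bound and reduces the upper bound to the case where the side length is a large power of the dimension. In Section~\ref{sec_id} we use recursion on the alphabet size to construct locally identifiable codes (Theorem~\ref{id_thm}). Section~\ref{sec_lin} turns these into representative codes of linear size (Theorem~\ref{lin_thm}), which settles the remaining case.

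\section{Representative codes for rectangles}\label{sec_rect}
Write $[m]=\{1,\ldots,m\}$. A \emph{combinatorial rectangle} is a set ${\cal R}=R_1\times\cdots\times R_d$ with arbitrary sides $R_j\subseteq[m]$, and its \emph{volume} is $\#{\cal R}/m^d$. We call ${\cal B}\subseteq[m]^d$ an \emph{$\epsilon$-representative code} if it meets every rectangle of volume at least $\epsilon$, and we let $b(m,d,\epsilon)$ be the minimum size of such a code. Since $1-x\leq e^{-x}$, a rectangle of volume at least $\epsilon$ satisfies
\begin{equation}\label{miss}
\#R_j\geq\epsilon m\text{ for all }j\quad\text{and}\quad\sum_{j=1}^d(m-\#R_j)\leq Km,\qquad K:=\ln(1/\epsilon).
\end{equation}

Linial, Luby, Saks and Zuckerman~\cite{llsz} constructed explicit codes of size polynomial in $m\ln d/\epsilon$. This was later extended to combinatorial shapes~\cite{bds}; for the related problem of approximating volumes, see~\cite{gmrtv}. Improving a lower bound in~\cite{llsz}, Chandran~\cite{chan} showed that $b(m,d,\epsilon)=\Omega((m+\ln d)/\epsilon)$ when $\epsilon\leq2/9$ and $d$ is large compared with $\log_m(1/\epsilon)$. In the other direction, for fixed $\epsilon$ and $d\geq2$ there are $d^{O(m)}$ rectangles satisfying~(\ref{miss}), so $O(m\ln d)$ random points suffice. These are the best earlier bounds that we know of. The following result closes the gap between them.

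\begin{theorem}\label{main}
For every $0<\epsilon<1$ there are positive constants $c$ and $C$, depending only on $\epsilon$, such that the following hold for all $m\geq2$ and $d\geq1$.

\noindent$(a)$ If $\epsilon>(1-1/m)^m$, then $(1-\epsilon)m\leq b(m,d,\epsilon)\leq m$.

\noindent$(b)$ If $\epsilon\leq(1-1/m)^m$, then
\begin{equation}\label{main_eq}
c\cdot\frac{m\ln(md)}{\ln m}\leq b(m,d,\epsilon)\leq C\cdot\frac{m\ln(md)}{\ln m},
\end{equation}
and a code satisfying the upper bound can be computed deterministically in time $(md)^C$.
\end{theorem}

The threshold $(1-1/m)^m$ increases from $1/4$ to $1/e$. Thus $(b)$ applies to all $m$ if $\epsilon\leq1/4$, and $(a)$ applies to all $m$ if $\epsilon\geq1/e$. The main content is the upper bound in~(\ref{main_eq}), which is smaller than the random sampling bound by a factor of order $\ln\min(m,d)$. For example, the minimum size in dimension $m^{100}$ is within a constant factor of that in dimension one.

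The result extends to the weighted setting of~\cite{gan}. If each point has a weight between $1$ and a constant $W$, the minimum size of a set meeting all rectangles of weight at least $\epsilon m^d$ lies between $b(m,d,\epsilon)$ and $b(m,d,\epsilon/W)$. For fixed $\epsilon\leq1/4$ it therefore has the order in~(\ref{main_eq}).

Our constant $C$ grows very fast as $\epsilon\to0$, and we do not determine the optimal dependence on $\epsilon$. The lower bound, however, has a uniform version that strengthens the bound of~\cite{chan}.

\begin{corollary}\label{cor}
There is an absolute constant $c_0>0$ such that for $0<\epsilon\leq1/4$, $m\geq2$ and $d\geq2\lceil\log_m(1/\epsilon)\rceil$,
\[b(m,d,\epsilon)\geq\frac{c_0}{\epsilon}\cdot\frac{m\ln(md)}{\ln m}.\]
\end{corollary}

The lower bound is a pigeonhole argument of the kind used for cover-free families~\cite{eff}. For the upper bound we reduce the dimension by hashing, as in~\cite{llsz}, and then apply Theorem~\ref{lin_thm}, whose proof does not use Theorem~\ref{main}.

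\subsubsection*{Proof of Theorem~\ref{main}}
Let ${\cal B}$ be an $\epsilon$-representative code of size $N$. Deleting from the first side all first entries of points of ${\cal B}$ gives a rectangle of volume at least $1-N/m$ that misses ${\cal B}$. Hence $N\geq(1-\epsilon)m$.

If a rectangle misses the diagonal $\{(a,\ldots,a):a\in[m]\}$, then the numbers $n_j=m-\#R_j$ have sum at least $m$. Its volume is therefore
\[\prod_j(1-n_j/m)\leq\prod_j(1-1/m)^{n_j}\leq(1-1/m)^m.\]
This proves $(a)$. From now on $\epsilon\leq(1-1/m)^m<1/e$.

\medskip\noindent\emph{Lower bound.} Choose an integer $t=t(\epsilon)\geq3$ with $(1-2/t)^{t/2}\geq\epsilon$, and put $D=\lceil tN/m\rceil$. The \emph{fibres} of coordinate $j$ are the $m$ sets $\{v\in{\cal B}:v_j=a\}$, $a\in[m]$. Call a subset of ${\cal B}$ \emph{small} if it has at most $D$ points, and \emph{common} if it is a fibre of at least $t$ different coordinates. The number of small subsets is
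\[\sum_{i\leq D}\binom Ni\leq m^D(1+1/m)^N\leq(em)^D.\]
We claim that
\begin{equation}\label{d_small}
d<t(em)^D.
\end{equation}

Suppose not. Then there is a coordinate $j_0$ all of whose small fibres are common. We charge each of the $m$ fibres of $j_0$ to a coordinate of which it is a fibre. First charge those that are not small, of which there are fewer than $m/t$, to $j_0$. Then charge the others one at a time, each to the eligible coordinate with the fewest charges so far. At least $t$ coordinates are eligible and at most $m-1$ charges have been made, so no coordinate receives more than $\lceil m/t\rceil$ charges.

For each charge, delete the corresponding value from the corresponding side. The resulting rectangle misses ${\cal B}$, since the fibres of $j_0$ cover ${\cal B}$. Put $\theta=\lceil m/t\rceil/m$. As $1-x\geq(1-\theta)^{x/\theta}$ for $0\leq x\leq\theta$, the volume is at least $(1-\theta)^{1/\theta}$. We have $\theta=1/m$ if $m\leq t$ and $\theta\leq2/t$ otherwise. In both cases the volume is at least $\epsilon$, a contradiction.

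Thus~(\ref{d_small}) holds and $\ln(md)\leq(D+1+\ln t)\ln(em)$. Since $N\geq m/2$, the right side is $O((N/m)\ln m)$. This is the lower bound in~(\ref{main_eq}).

\medskip\noindent\emph{Upper bound.} We may assume that $d\geq2$. We may also assume that $m\geq m_0$ for a large constant $m_0=m_0(\epsilon)$. Indeed, for smaller $m$ we construct a code in $[mm_0]^d$ and reduce its entries modulo $m$; the preimage of a rectangle is a rectangle of the same volume.

Put $\epsilon'=e^{-2K/\epsilon}$ and $\gamma=(\epsilon/(2K))^2$. Let $A=A(\epsilon')$ be the constant in Theorem~\ref{lin_thm} and let $n=\lfloor m^{1/A}\rfloor$. Take $m_0$ large enough that $n^{\gamma/2}\geq2$. Theorem~\ref{lin_thm} gives an $\epsilon'$-representative code ${\cal B}_0\subseteq[m]^n$ of size at most $Am$.

Let $T=\lceil2\ln d/(\gamma\ln n)\rceil$. At most $2^Tn^{(1-\gamma)T}\leq n^T/d$ words of $[n]^T$ agree with a given word in more than $\gamma T$ places. So we can greedily choose $d$ words, any two of which agree in at most $\gamma T$ places. This takes polynomial time because $n^T\leq nd^{2/\gamma}$. The $T$ places define maps $h_1,\ldots,h_T:[d]\to[n]$, and we set
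\[{\cal B}=\{(y_{h_l(1)},\ldots,y_{h_l(d)}):y\in{\cal B}_0,\ l\in[T]\}.\]
Its size is at most $AmT=O(m\ln(md)/\ln m)$.

Let ${\cal R}$ have volume at least $\epsilon$ and put $p_j=1-\#R_j/m$. By~(\ref{miss}) and averaging, some $h=h_l$ satisfies
\[\sum_{(i,j):\,i\neq j,\ h(i)=h(j)}p_ip_j\leq\gamma K^2=\epsilon^2/4.\]
In a nonempty class $h^{-1}(a)$, let $p$ be the largest of the $p_j$ and let $r$ be the sum of the others. The squares of these others sum to at most $pr$, so $r^2\leq\epsilon^2/4$. Hence $x_a:=\sum_{h(j)=a}p_j\leq1-\epsilon/2$. The set $R'_a=\bigcap_{h(j)=a}R_j$, taken to be $[m]$ for an empty class, thus has density at least $1-x_a\geq e^{-2x_a/\epsilon}$.

It follows that $R'_1\times\cdots\times R'_n$ has volume at least $\epsilon'$ and contains some $y\in{\cal B}_0$. The corresponding point of ${\cal B}$ lies in ${\cal R}$.\qed

\subsubsection*{Proof of Corollary~\ref{cor}}
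Let $a\geq1$ be the least integer with $4\epsilon m^a\geq1$. Then $a\leq d/2$ and $4\epsilon m^a\leq m$. A rectangle in $[m]^a$ with one side of size $\lceil4\epsilon m^a\rceil$ and all other sides of size one has volume between $4\epsilon$ and $8\epsilon$.

Given an $\epsilon$-representative code of size $N$, some cyclic translate of this rectangle contains the first $a$ entries of at most $8\epsilon N$ of its points. The last $d-a$ entries of these points form a $\frac14$-representative code. So $8\epsilon N\geq b(m,d-a,1/4)$, and we apply~(\ref{main_eq}).\qed

\section{Locally identifiable codes}\label{sec_id}
In a locally recoverable code, a few symbols determine another symbol. Here we need a few symbols to single out a whole codeword. Related objects include graphs with many large induced matchings~\cite{flnrrs,ams} and matching vector families~\cite{dgy}. In this section we obtain polynomial length while the alphabet and the number of symbols read both stay constant.

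\begin{definition}
Words $c_1,\ldots,c_d\in\Sigma^X$ form a $(k,\eta)$-locally identifiable code of length $\#X$ if for each $j$ there is a partition of $X$ into sets of size $k$, called $j$-groups, such that every $c_i$ with $i\neq j$ agrees with $c_j$ in at most $\eta k$ positions of each $j$-group.
\end{definition}

\begin{theorem}\label{id_thm}
For every $\eta>0$ there are an integer $k$ and an alphabet $\Sigma$, whose size is a power of two, with the following property. For all $d\geq2$ there is a $(k,\eta)$-locally identifiable code over $\Sigma$ with $d$ words and length $d^{O(1)}$. The words and groups can be computed in time $d^{O(1)}$. The implied constants depend only on $\eta$.
\end{theorem}

The recursive step uses squared Euclidean distances, an idea that goes back to Behrend~\cite{beh} and also appears in~\cite{ams,dgy}. The recursion ends with the long code~\cite{bgs}.

\subsubsection*{Proof of Theorem~\ref{id_thm}}
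Fix a power of two $s\geq\max(2,3/\eta)$. For each $n\geq2$ we describe two $(s,1/s)$-locally identifiable codes with $n$ words.

For the \emph{first code}, let $u$ be the least positive integer with $u^u\geq n$, so that $u\ln u=O(\ln n)$. Choose distinct vectors $v_1,\ldots,v_n\in[u]^u$ and a prime $p$ with $su^3<p\leq2su^3$. The positions are the pairs $(x,a)\in\mathbb F_p^{u+2}\times[s]$, and
\[c_i(x,a)=\langle x,(1,v_i,\|v_i\|^2)\rangle\in\mathbb F_p.\]
Put $h_j=(\|v_j\|^2,-2v_j,1)$. The $j$-groups are the sets
\begin{equation}\label{groups}
\{(x+ah_j,a):a\in[s]\},
\end{equation}
one for each $x$. On such a group
\[c_i(x+ah_j,a)=\langle x,(1,v_i,\|v_i\|^2)\rangle+a\|v_i-v_j\|^2.\]
This is constant in $a$ if $i=j$. It is injective in $a$ if $i\neq j$, because $0<\|v_i-v_j\|^2<p$. So $c_i$ and $c_j$ agree at most once on the group. The alphabet has size $p=O((\ln n)^3)$ and the length is $sp^{u+2}=n^{O(1)}$.

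For the \emph{second code}, the positions are the pairs $(x,a)\in\mathbb Z_s^n\times[s]$ and $c_i(x,a)=x_i$. The groups are again given by~(\ref{groups}), where $h_j$ now has a zero in entry $j$ and ones elsewhere. The same argument applies. The alphabet has size $s$ and the length is $s^{n+1}$.

Next we concatenate. Let $(c_i)$ be a $(k,\eta_1)$-locally identifiable code with positions $X$. Let $(c'_\sigma)$ be a $(k',\eta_2)$-locally identifiable code with positions $Y$ and with one word for each symbol $\sigma$ of the former code. Consider the words
\[(x,y)\longmapsto c'_{c_i(x)}(y)\]
on $X\times Y$. For each $j$-group $G\subseteq X$ and each $l\leq\#Y/k'$, form the set of pairs $(x,y)$ such that $x\in G$ and $y$ lies in the $l$th $c_j(x)$-group. These sets have size $kk'$ and partition $X\times Y$. For $i\neq j$, at most a fraction $\eta_1$ of the $x\in G$ have $c_i(x)=c_j(x)$. For each other $x$, the two words agree on at most a fraction $\eta_2$ of the chosen $y$. So the new code is $(kk',\eta_1+\eta_2)$-locally identifiable.

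Take the first code with $n=d$, whose alphabet has size $p_1=O((\ln d)^3)$. Concatenate it with the first code for $n=p_1$, whose alphabet has size $p_2=O((\ln\ln(3d))^3)$, and then with the second code for $n=p_2$. The result is $(s^3,3/s)$-locally identifiable over an alphabet of size $s$. Its length is $d^{O(1)}p_1^{O(1)}s^{p_2+1}=d^{O(1)}$, and every step takes polynomial time.\qed

\section{Representative codes of linear size}\label{sec_lin}
A rectangle that misses a code corresponds to a cover of the code by fibres, so we must rule out cheap covers. Lund and Yannakakis~\cite{ly} used proof systems for this purpose in their work on the hardness of set cover. We follow that idea, and we use expanders on copies of each variable, as in~\cite{py}, to keep the size linear.

In our problem cheap covers always exist, namely the $m$ fibres of any one coordinate. We use a proof system to force every cheap cover to contain almost all symbols of one word $c_j$ from Theorem~\ref{id_thm}. Local identifiability ensures that coordinates other than $j$ can supply few of these symbols. So almost all fibres of coordinate $j$ are used, and the rectangle has small volume.

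\begin{theorem}\label{lin_thm}
For every $0<\epsilon<1$ there is a constant $A=A(\epsilon)$ such that for all $d\geq2$ and $m\geq d^A$, an $\epsilon$-representative code in $[m]^d$ of size at most $Am$ can be computed deterministically in time $m^A$.
\end{theorem}

A \emph{constraint} $C$ of arity $q$ over $\Sigma$ consists of $q$ slots, each holding a variable, and a set of allowed tuples in $\Sigma^q$. We use two known results.

\medskip\noindent\textbf{Proofs of proximity}~\cite{bghsv,dr,dinur}. For every $\delta>0$ there is an integer $q$ with the following property. From a Boolean circuit with $n$ inputs one can compute, in polynomial time, a list of Boolean constraints of arity $q$ on the inputs and on auxiliary variables, such that:
\begin{itemize}
\item every accepted input can be extended, in polynomial time, to an assignment satisfying all constraints;
\item if an assignment satisfies more than half of the constraints, then its input part differs from some accepted input in at most $\delta n$ places.
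\end{itemize}

\noindent\textbf{Expanders} (see~\cite{hlw,dinur}). For all $\beta,\kappa>0$ there is an integer $\Delta$ with the following property. For every $n$ one can compute, in time polynomial in $n$, a $\Delta$-regular multigraph on $n$ vertices such that, for any set of at least $\beta n$ vertices, all but at most $\kappa n$ vertices have a neighbour in that set.

\medskip
We also need a test on long tuples of constraints. Let ${\cal C}$ be a list of constraints of arity $q$ and let $w$ be a positive even integer. A \emph{block} is a tuple $z=(C_1,\ldots,C_w)\in{\cal C}^w$. A \emph{label} is a tuple $\lambda=(\lambda_1,\ldots,\lambda_w)\in(\Sigma^q)^w$, and it is \emph{valid} for $z$ if each $\lambda_i$ is allowed by $C_i$.

A random \emph{test} is drawn as follows. Choose a uniform block $z$ and a uniform set $I\subseteq[w]$ of size $w/2$. For $i\in I$, choose a uniform slot $a_i\in[q]$. Then choose $(C'_i,a'_i)$ uniformly among the pairs such that slot $a'_i$ of $C'_i$ holds the same variable as slot $a_i$ of $C_i$. For $i\notin I$, choose $C'_i$ uniformly. The block $z'=(C'_1,\ldots,C'_w)$ is then also uniform. Labels $\lambda$ and $\lambda'$ \emph{pass} the test if $\lambda_i(a_i)=\lambda'_i(a'_i)$ for all $i\in I$.

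The next lemma is a form of the parallel repetition argument of Feige and Kilian~\cite{fk}. We include a proof.

\begin{lemma}\label{rep}
Suppose that every assignment violates at least a fraction $\beta>0$ of the constraints. Let $F$ assign a valid label to some of the blocks. Then the probability that $F(z)$ and $F(z')$ are defined and pass the test is at most
\begin{equation}\label{rep_eq}
\left(1-\frac\beta q\right)^{w/2}+\frac{5q}{\beta\sqrt w}.
\end{equation}
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{rep}}
Choose $z$, slots $a_1,\ldots,a_w$ and an ordering $i_1,\ldots,i_w$ of $[w]$, all uniformly and independently. Let $y_i$ be the variable in slot $a_i$ of $C_i$, and put ${\cal H}_t=(i_l,y_{i_l})_{l\leq t}$. For $\alpha\in\Sigma^t$, let $E_\alpha$ be the event that $F(z)$ is defined and $F(z)_{i_l}(a_{i_l})=\alpha_l$ for all $l\leq t$. Set
\[P_t=\mathbb E\sum_{\alpha\in\Sigma^t}\mathbb P(E_\alpha\mid{\cal H}_t)^2.\]
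Given $I$ and the shared variables, the two halves of a test are independent and identically distributed. So the probability to be bounded is $P_{w/2}$. We derive a recursion for $P_t$.

Let $t<w/2$. Condition on ${\cal H}_t$ and on $i_{t+1}=i$, fix $\alpha$ and write
\[p=\mathbb P(E_\alpha),\qquad\xi(C)=\mathbb P(E_\alpha\mid C_i=C),\qquad\delta^2=\mathbb E(\xi(C_i)-p)^2,\]
with $\delta\geq0$. Also put
\[\pi(y,\sigma)=\mathbb P\big(E_\alpha,\ F(z)_i(a_i)=\sigma\mid y_i=y\big),\qquad\pi(y)=\sum_\sigma\pi(y,\sigma).\]
The slot $a_i$ is independent of $z$ and $E_\alpha$ jointly. Hence $\pi(y_i)=\mathbb E(\xi(C_i)\mid y_i)$ and $\mathbb E(\pi(y_i)-p)^2\leq\delta^2$.

Let $g(y)$ be a symbol maximizing $\pi(y,\cdot)$. If the assignment $g$ violates $C_i$ and $F(z)$ is defined, then $F(z)_i$ differs from $g$ in at least one slot. Therefore
\[\mathbb E\,\pi(y_i,g(y_i))\leq p-\frac1q\,\mathbb E\big[\xi(C_i)\mathbf 1(g\text{ violates }C_i)\big]\leq p-\frac{\beta p-\delta}q.\]
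Using $\sum_\sigma\pi(y,\sigma)^2\leq\pi(y)\pi(y,g(y))$, we get
\begin{align}
\mathbb E\sum_\sigma\pi(y_i,\sigma)^2&\leq p\,\mathbb E\,\pi(y_i,g(y_i))+\mathbb E\big[|\pi(y_i)-p|\,\pi(y_i)\big]\nonumber\\
&\leq(1-\beta/q)p^2+2p\delta+\delta^2.\label{step}
\end{align}

Given ${\cal H}_t$, the constraints $C_i$ with unused indices $i$ are independent. The corresponding functions $\xi(C_i)-p$ are thus projections of $\mathbf 1(E_\alpha)$ onto mutually orthogonal subspaces, and the sum of $\delta^2$ over these $i$ is at most $p$. Since $\sum_\alpha p\leq1$, the average over $i$ of $\sum_\alpha\delta^2$ is at most $2/w$.

Now sum~(\ref{step}) over $\alpha$, average over $i$ and ${\cal H}_t$, and use the Cauchy--Schwarz inequality. This gives
\[P_{t+1}\leq(1-\beta/q)P_t+2\sqrt{2/w}+2/w\leq(1-\beta/q)P_t+5/\sqrt w.\]
Iterating from $P_0\leq1$ gives~(\ref{rep_eq}).\qed

\subsubsection*{Proof of Theorem~\ref{lin_thm}}
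We may assume that $\epsilon\leq1/e$, so that $K\geq1$. Put $\beta=\epsilon/8$ and $\eta=\epsilon/(2K)$. All constants below depend only on $\epsilon$. The first three steps construct the code and the last two show that it is representative.

\medskip\noindent\emph{Step 1: Constraints.} Let $c_1,\ldots,c_d\in\Sigma^X$ be the $(k,\eta)$-locally identifiable code of Theorem~\ref{id_thm}. Write the symbols in binary and take a circuit of size $d^{O(1)}$ that accepts exactly these words. Apply the proof of proximity with parameter $\beta/\log_2\#\Sigma$.

We regard all variables as taking values in $\Sigma$. A constraint reads an input bit by reading the symbol containing it, and it uses only the first bit of an auxiliary variable. Next replace each constraint by $\#X$ versions, one for each $x\in X$, by adding a new first slot that holds $x$ and on which no condition is imposed. We obtain a list ${\cal C}$ of $d^{O(1)}$ constraints of constant arity $q$ with three properties:
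\begin{itemize}
\item[(i)] each $c_j$ has an extension, also written $c_j$, that satisfies all constraints;
\item[(ii)] an assignment that satisfies more than half of the constraints differs from some $c_j$ on at most a fraction $\beta$ of $X$;
\item[(iii)] the first variable of a uniform constraint is uniform on $X$.
\end{itemize}

Choose an even constant $w$ for which~(\ref{rep_eq}) is at most $\frac14(32K)^{-2}$. Let ${\cal Z}={\cal C}^w$ and let ${\cal E}$ be the set of tests of positive probability. Both have size $d^{O(1)}$, so for large $A$ we have
\begin{equation}\label{m_large}
\beta m\geq8w\cdot\#{\cal E}\cdot(\#X+\#{\cal Z}).
\end{equation}

A \emph{site} is an element of $X$ or of ${\cal Z}$. The symbols at a block are the labels, and $c_j(z)$ denotes the label that lists the values of $c_j$ in the slots of $z$. A test \emph{visits} $2w+2$ sites, listed with repetition: the blocks $z$ and $z'$, and the first variables of their $2w$ constraints. The \emph{view} of $j$ in a test is the tuple of symbols $c_j(v)$ at the visited sites $v$. Views lie in a fixed set of constant size.

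\medskip\noindent\emph{Step 2: Copies.} Make $\lfloor km/\#X\rfloor$ copies $(x,l)$ of each $x\in X$, and $\lfloor m/\#{\cal Z}\rfloor$ copies of each block. By~(\ref{m_large}), the total number of copies of the first kind lies between $(1-\beta)km$ and $km$, and that of the second kind lies between $m/2$ and $m$. On the copies of each site place a $\Delta$-regular expander with parameters $\beta$ and
\[\kappa=\frac1{32w(k+1)(\#\Sigma)^{qw}}.\]

For each $j\in[d]$ we define a map $\phi_j$ from the set of all copies to $[m]$. The copies of the first kind are partitioned into the sets $G\times\{l\}$, where $G$ is a $j$-group. There are at most $m$ such sets. We let $\phi_j$ be constant on each of them, with different values on different sets. On the copies of blocks, $\phi_j$ is any injection into $[m]$.

Finally, make $\lceil m\,\mathbb P(e)/(8w)\rceil$ \emph{runs} of each test $e\in{\cal E}$. There are at most $m$ runs. By (iii) and~(\ref{m_large}), the runs together visit a given $x\in X$ at most
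\[\frac m{4\#X}+2w\#{\cal E}\leq\frac m{2\#X}\]
times. Likewise they visit a given block at most $m/(2\#{\cal Z})$ times. So we can assign to every visit of every run a copy of the visited site, using no copy twice.

\medskip\noindent\emph{Step 3: The code.} A \emph{rule} is a map from the set of possible views to $[2w+2]\times[\Delta]$. Each pair consisting of a run and a rule defines a point of $[m]^d$ as follows. To find entry $j$, apply the rule to the view of $j$. The result selects one visit of the run, and one neighbour $u$ of the copy assigned to that visit. Entry $j$ is $\phi_j(u)$.

Let ${\cal B}$ be the set of these points. The number of rules is constant, so $\#{\cal B}=O(m)$. The construction takes time polynomial in $m$.

\medskip\noindent\emph{Step 4: The lists of a rectangle.} Fix a rectangle ${\cal R}$ of volume at least $\epsilon$. Say that a symbol $\sigma$ is \emph{forbidden} at a copy $u$ of the site $v$ if there is a $j$ with $c_j(v)=\sigma$ and $\phi_j(u)\notin R_j$. Let $L(v)$ be the set of symbols that are forbidden at more than a fraction $1-\beta$ of the copies of $v$.

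By~(\ref{miss}), there are at most $Km$ pairs $(i,a)$ with $a\in[m]\setminus R_i$. Each pair forbids at most one symbol at one copy of a block. Since blocks have at least $m/2$ copies in total, a uniform block $z$ satisfies
\begin{equation}\label{short}
\mathbb E\,\#L(z)\leq\frac{2K}{1-\beta}\leq4K.
\end{equation}

Next fix $j$ and count the copies $(x,l)$ at which $c_j(x)$ is forbidden. Among the copies of the first kind, a pair $(i,a)$ forbids the symbols of $c_i$ on at most one set $G\times\{l\}$, where $G$ is an $i$-group. It therefore contributes at most $k$ to the count if $i=j$, and at most $\eta k$ if $i\neq j$. By~(\ref{miss}), the count is at most
\[k(1-\epsilon)m+\eta kKm=(1-4\beta)km.\]
Consequently, for every $j$,
\begin{equation}\label{no_word}
\frac{\#\{x\in X:c_j(x)\in L(x)\}}{\#X}\leq\frac{1-4\beta}{(1-\beta)^2}\leq1-2\beta.
\end{equation}

Strengthen each constraint by requiring that the value in its first slot, which holds some $x\in X$, belong to $L(x)$. This does not change the distribution of the test. Every assignment $g$ violates at least a fraction $\beta$ of the strengthened constraints. Indeed, if $g$ satisfies more than half of the original constraints, then (ii) and~(\ref{no_word}) give $g(x)\notin L(x)$ for at least a fraction $\beta$ of $X$, and we apply (iii).

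Call a test \emph{covered} if there is a $j$ such that $c_j(v)\in L(v)$ at all visited sites $v$. We claim that
\begin{equation}\label{half}
\mathbb P(\text{the test is covered})\leq\tfrac12.
\end{equation}
To see this, choose $F(z)$ uniformly among the labels in $L(z)$ that are valid for the strengthened constraints, independently for all blocks that have such a label. In a covered test, the labels $c_j(z)\in L(z)$ and $c_j(z')\in L(z')$ are valid in this sense, and they pass. If both lists have size at most $32K$, then $F$ chooses these labels with probability at least $(32K)^{-2}$; this also holds when $z=z'$.

By Lemma~\ref{rep} and the choice of $w$, the covered tests with both lists of size at most $32K$ thus have probability at most $1/4$. By~(\ref{short}) and Markov's inequality, one of the two lists is larger with probability at most $1/4$. This proves~(\ref{half}).

\medskip\noindent\emph{Step 5: A point in the rectangle.} Call a copy of $v$ \emph{bad} if some symbol $\sigma\notin L(v)$ is forbidden at all of its neighbours. Each $\sigma\notin L(v)$ is not forbidden on at least a fraction $\beta$ of the copies of $v$. By the expander property, the total number of bad copies is at most
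\[\kappa(\#\Sigma)^{qw}(k+1)m=\frac m{32w}.\]
By~(\ref{half}), at least $m/(16w)$ runs belong to tests that are not covered. No copy is assigned twice, so one of these runs has no bad copy assigned to it.

In this run, every view that occurs has a symbol $\sigma\notin L(v)$ at some visited site $v$. The copy assigned to that visit has a neighbour $u$ at which $\sigma$ is not forbidden. Choose a rule that selects such a visit and neighbour for every view that occurs. For each $j$, the symbol $c_j(v)$ is then not forbidden at the selected copy $u$, and so $\phi_j(u)\in R_j$. The point defined by this run and this rule lies in ${\cal B}\cap{\cal R}$.\qed

\end{document}
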